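# Overlapping Neighborhoods Make Feature Fetching Dimension-free for Two-layer GCNs with Independent Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under feature-only partition, each of $K$ workers stores the whole graph and $d/K$ coordinates of every node feature. We ask whether the edges of the graph change how much feature information the workers must exchange. We answer this for independent standard Gaussian features and labels produced by a normalized two-layer graph convolutional network (GCN) with linear output and an unknown nonlinearity. If no two neighborhoods partially overlap, then beating the zero predictor by a constant can require $\Omega(d)$ bits with interaction and $\Omega(d^2)$ bits in one round, however many nodes there are. On every connected bounded-degree graph with at least $Cd$ nodes, one round suffices, with a number of bits independent of $d$ and of the graph size. The constants depend on $K$, the degree, the hidden width, the accuracy and the smoothness of the network. On regular graphs of fixed degree, the change occurs when $\Theta(d)$ nodes lie outside complete components. Independence matters: unknown correlations between workers' features restore the $\Omega(d)$ bound on every graph.**

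## I. Introduction

Large graphs are often processed by replicating their structure and splitting their feature matrix by columns [1], [2]. Each worker then holds a *shard* of every feature vector, and fetching the other shards dominates the training time. Du et al. [1] studied whether this step can be skipped. They showed that averaging gradients computed on zero-filled shards leaves a persistent bias, and designed a schedule that fetches more often as training proceeds.

Their conclusion concerns one update rule, and their bounds read the same on a graph with no edges. Yet the edges are known to every worker. This suggests a question that, to our knowledge, has not been asked: ***does the graph itself change how much feature communication is indispensable?***

Consider labels $y_v=\operatorname{sign}\langle a,z_v\rangle\cdot\operatorname{sign}\langle b,z_v\rangle$, where $z_v$ is the aggregated feature of node $v$ and the unknown vectors $a,b$ belong to different shards. Without edges, the labels are independent of each shard, so neither worker can learn anything alone. With edges, nearby nodes aggregate some of the same neighbors. The hidden factor $\operatorname{sign}\langle b,z_v\rangle$ then tends to agree at nearby nodes $v,v'$, and it partly cancels in the product $y_vy_{v'}$. That product reveals the direction of $a$ to the worker who owns it.

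We show that this effect is general in a model with independent Gaussian features and one nonlinear stage between two propagations. Our contributions are as follows.

▷ We prove lower bounds that do not depend on the update rule. If $N_0$ nodes have partially overlapping neighborhoods, then a $B$-bit protocol that beats the zero predictor by a constant on the example above needs $B+N_0=\Omega(d)$. If $N_0=0$ and there is one round, it needs $B=\Omega(d^2)$ (Theorem 1).

▷ We show that, on a connected bounded-degree graph, each worker can compress its shard to $r$ coordinates *without communication*, where $r$ is the hidden width. The compressed shards jointly preserve the target to any fixed accuracy, including its interactions across shards. The number of nodes required is linear in $d$ (Theorem 6).

▷ We derive a one-round plan whose total cost is independent of $d$ and of the graph size (Theorem 7). On regular graphs of fixed degree, the two bounds locate the transition at $N_0=\Theta(d)$ (Corollary 8).

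## II. Motivations and Related Works

### A. Graph Convolutional Networks

Let $\mathcal G$ have $N$ nodes and feature matrix $X\in\mathbb R^{N\times d}$, with rows $x_u$. Let $P,Q\in\mathbb R^{N\times N}$ be nonnegative propagation matrices. The rows $P_u$ have unit Euclidean norm, and the rows of $Q$ sum to at most one. Rows are written as column vectors. We study networks of the form

$$z_u=X^\top P_u,\qquad \mu_v(X)=\sum_u Q_{vu}f(z_u),\qquad f(x)=g(W^\top x), \tag{1}$$

where $W\in\mathbb R^{d\times r}$ and $g:\mathbb R^r\to\mathbb R$ are unknown. We call $f$ the *teacher*.

The two-layer GCN $\hat A\,\sigma(\hat AXW^{(1)})W^{(2)}$ of [3], with scalar output, has this form for any activation when the graph is regular. With ReLU it has this form on every graph, because the row norms of $\hat A$ can be moved through $\sigma$ into $Q$. Taking $Q=I$ gives one propagation followed by an arbitrary network, which includes binary classification.

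### B. Learning from Partitioned Features

P3 [2] exchanges partial activations in place of raw features, and GLASU [4] makes such exchanges less frequent. For structure partition, LLCG [5] corrects local training at a server, while Grappa [6] repartitions periodically. These works analyze particular training methods.

Lower bounds for split features are known for correlation estimation [7] and for dense and sparse covariance estimation [8], [9]. They assume independent samples. Our interactive bound rests on a Gaussian version of the Gap-Hamming bound [10], which we derive from [7]. Our one-round bound averages over hidden directions, an idea also used in [8].

### C. Learning from Correlated Examples

Gaussian features and teacher-generated labels are a standard setting for GNN learnability [11], where complete features are assumed available. Correlated examples are known to make centralized learning of Boolean functions easier [12]. Cornacchia et al. [13] obtain this benefit with a loss on consecutive pairs of examples.

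Our compression step adapts the influence PCA of Diakonikolas et al. [14], who estimate a smoothed gradient covariance by *querying* the target. Here a worker makes no queries, never sees a complete input, and observes labels only after a second propagation. We show that the graph still gives it the diagonal block of such a matrix, and that these blocks suffice.

## III. Impact of Neighborhood Overlap

There are $K\ge2$ workers. Worker $k$ holds a block $X^k$ of $d/K$ columns, together with $\mathcal G$, $P$, $Q$ and all training labels. We assume $r\le d/K$.

**Assumption 1 (Features).** *The entries of $X$ are independent standard Gaussians.*

**Assumption 2 (Labels).** *Each $y_v$ is a function of $(z_u:Q_{vu}>0)$ and of its own independent noise, with $E[y_v\mid X]=\mu_v(X)$. Moreover, $E\exp(y_v^2)\le e$ and $Ef(z_u)^4\le1$.*

Bounded teachers and Lipschitz teachers, with or without additive Gaussian noise, meet the moment conditions after rescaling.

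The workers also receive the shards of an independent test matrix $X'$ and a query node $v$. After communicating, one of them outputs $\hat y$. The *risk* is $E(\hat y-\mu_v(X'))^2$, averaged over all randomness.

A *$B$-bit protocol* uses at most $B$ bits for training and prediction together. It may use shared randomness and broadcasts. In a *one-round* protocol, each worker sends worker 1 a message computed from its own input, and worker 1 outputs $\hat y$.

Put $\rho_{uw}=\langle P_u,P_w\rangle\in[0,1]$. The vectors $z_u,z_w$ are standard Gaussian with cross-covariance $\rho_{uw}I$. Call $u$ *overlapping* if $0<\rho_{uw}<1$ for some $w$, and let $N_0$ count the overlapping nodes. Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

### A. The Case with Few Overlapping Nodes

A *parity teacher* is $f(x)=\operatorname{sign}\langle a,x\rangle\operatorname{sign}\langle b,x\rangle$, where $a,b\ne0$ are supported on disjoint sets of workers. Its labels are $y_v=\mu_v(X)$.

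**Theorem 1 (Indispensable Communication).** *Under Assumption 1, fix $\delta>0$ and a query node $v$. Suppose a $B$-bit protocol has risk at most $E\mu_v^2-\delta$ for every parity teacher. Then, for any $N$:*

*(a) $B+N_0\ge c(\delta)\,d$ for all $d\ge d_0(\delta)$, where $c(\delta)>0$;*

*(b) if $N_0=0$ and the protocol has one round, then $B\ge\delta^2d^2/36$.*

We need two lemmas. The first uses the following theorem of Hadar et al. [7]. Suppose two parties hold the two components of i.i.d. pairs of standard Gaussians with correlation $\rho$, and exchange at most $L$ bits. Then the KL divergence of the transcript under correlation $\rho$ from the transcript under correlation $0$ is at most $\rho^2L$. Randomized protocols are covered by conditioning on their coins.

**Lemma 2 (Sign of an Inner Product).** *Let Alice hold $x$ and Bob hold $a$, independent standard Gaussian vectors in $\mathbb R^m$. Suppose an $L$-bit protocol announces $o\in\{\pm1\}$ with $E[o\operatorname{sign}\langle a,x\rangle]\ge\delta$. Then $L\ge c(\delta)m$ for all $m\ge m_0(\delta)$.*

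*Proof.* Let $\ell_t$ be the likelihood ratio of coordinatewise correlation $t/\sqrt m$ against independence. Mehler's formula and the central limit theorem give

$$E[\ell_s\ell_t]=(1-st/m)^{-m}\to e^{st},\qquad E[\ell_t\operatorname{sign}\langle a,x\rangle]\to2\Phi(t)-1.$$

These limits are the corresponding inner products of $\phi_t=e^{tZ-t^2/2}$ and $\operatorname{sign}Z$, for a standard Gaussian $Z$.

The functions $\phi_t$ span a dense subspace of $L^2$, and $\operatorname{sign}Z$ has mean zero. Hence finitely many numbers $w_i,t_i$, depending only on $\delta$, satisfy $\|\operatorname{sign}Z-\sum_iw_i(\phi_{t_i}-1)\|_2<\delta/2$. For large $m$ it follows that

$$\Big\|\operatorname{sign}\langle a,x\rangle-\sum_iw_i(\ell_{t_i}-1)\Big\|_2\le\delta/2 .$$

Pinsker's inequality and the theorem of [7] now yield

$$\delta/2\le\sum_i|w_i|\,\big|E[o(\ell_{t_i}-1)]\big|\le\sqrt{2L/m}\,\sum_i|w_it_i|.\qquad\square$$

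**Lemma 3 (Information in a Random Direction).** *Let $\Xi$ be a standard Gaussian matrix with $m$ columns, independent of $Y$. Let $\mathcal M$ be any random variable, and let $b$ be a uniform unit vector independent of $(\Xi,Y,\mathcal M)$. Then $I(\Xi b;\mathcal M\mid Y,b)\le I(\Xi;\mathcal M\mid Y)/m$.*

*Proof.* Draw an independent uniformly random orthonormal basis $b_1,\dots,b_m$. Given the basis and $Y$, the vectors $\Xi b_i$ are independent. Their conditional mutual informations with $\mathcal M$ therefore sum to at most $I(\Xi;\mathcal M\mid Y)$. Each of them equals the left-hand side. □

*Proof of Theorem 1.* Since $|\mu_v|\le1$, we may clip $\hat y$ to $[-1,1]$. The risk bound gives $E[\hat y\mu_v(X')]\ge\delta/2$. Under any prior on parity teachers, some node $u_*$ therefore satisfies

$$E[\hat y\,f(z'_{u_*})]\ge\delta/2,\qquad z'_u=X'^\top P_u. \tag{2}$$

We use superscripts $A$ and $B$ for the columns held by two groups of workers.

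*(a)* Let group $A$ be workers $1,\dots,K-1$, with $m\ge d/2$ columns. Take $f(x)=\operatorname{sign}\langle a,x^A\rangle\operatorname{sign}(x_d)$, where $a$ is standard Gaussian and $x_d$ is the last coordinate. We build a protocol for Lemma 2 in which Alice plays group $A$ and Bob plays worker $K$.

Public coins generate $X^A$ and the test shard $X'^K$. The distinct rows $P_u$ of non-overlapping nodes are orthonormal. For each such row, public coins also generate an independent uniform sign $\omega_u$.

Bob draws a Gaussian shard $X^K$ with last column $\zeta$. Along each of these rows, he replaces the component $\langle P_u,\zeta\rangle$ by

$$|\langle P_u,\zeta\rangle|\;\omega_u\operatorname{sign}\langle a,z_u^A\rangle .$$

As the $\omega_u$ are uniform, his shard remains standard Gaussian and independent of $(a,X^A)$. Now $f(z_u)=\omega_u$ at every non-overlapping node. Bob computes the other $N_0$ values $f(z_u)$ and sends them, after which both parties know all labels.

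Alice sets $X'^A=P_{u_*}x^\top+(I-P_{u_*}P_{u_*}^\top)\Xi$ with a fresh Gaussian matrix $\Xi$. This matrix is standard Gaussian and has $z'^A_{u_*}=x$.

They run the learning protocol. The party holding $\hat y$ announces a random sign $o$ with mean $\hat y\operatorname{sign}(z'_{u_*,d})$. By (2), $E[o\operatorname{sign}\langle a,x\rangle]\ge\delta/2$. They have used at most $B+N_0+1$ bits, so Lemma 2 proves (a).

*(b)* Let group $A$ be the first $\lceil K/2\rceil$ workers and group $B$ the rest. Their dimensions satisfy $m_Am_B\ge2d^2/9$. Draw $a\in\mathbb R^{m_A}$ standard Gaussian and $b\in\mathbb R^{m_B}$ uniform on the sphere. Fix coins of the protocol for which (2) holds.

Let $\omega$ list the values $f(z_u)$ over the distinct rows of $P$, and put $Y=(\omega,X'^B)$. These rows are orthonormal, so $\omega$ is uniform given $(a,b,X^B)$ and also given $(a,b,X^A)$. The messages $\mathcal M$ of group $B$ are a function of $(X^B,Y)$. Thus $b$ is independent of $(X^B,Y,\mathcal M)$, and Lemma 3 gives

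$$I(X^Bb;\mathcal M\mid Y,b)\le B/m_B.$$

Let $V=(X^A,Y,b,\mathcal M)$. The triple $(X^A,Y,b)$ is independent of $a$. Given $b$, the part of $X^B$ orthogonal to $b$ is independent of $(a,X^A,X^Bb,Y)$. Hence

$$I(a;V)\le I(a,X^A;\mathcal M\mid Y,b)\le I(X^Bb;\mathcal M\mid Y,b)\le B/m_B .$$

The vector $x=z'^A_{u_*}$ is independent of $(a,V)$. Applying Lemma 3 to $\Xi=a^\top$ and the direction of $x$ gives

$$I(\operatorname{sign}\langle a,x\rangle;V\mid x)\le B/(m_Am_B).$$

Finally, $\hat y\operatorname{sign}\langle b,z'^B_{u_*}\rangle$ depends only on $V$, $x$ and the independent remainder of $X'^A$. Since $\operatorname{sign}\langle a,x\rangle$ is uniform given $x$, (2) and Pinsker's inequality imply $\delta/2\le\sqrt{2B/(m_Am_B)}$. □

**Discussion.** With the usual normalizations, $N_0=0$ on edgeless graphs and on disjoint unions of cliques. It also vanishes on every graph when $P=I$, that is, when all propagation follows the nonlinearity.

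The obstacle is not a shortage of data. Take $K=2$, an edgeless graph with enough nodes, and the teachers used in (a). Worker 2 can send $O(d)$ signs, from which worker 1 learns a halfspace to any fixed accuracy.

### B. The Case with Many Overlapping Nodes

**Assumption 3 (Local Propagation).** *$P_{uw}>0$ exactly when $u,w$ are equal or adjacent. $Q$ has positive diagonal and vanishes wherever $P$ does. All nonzero entries of $P$ and $Q$ are at least $\beta$.*

Let $\Delta$ be the largest size of a closed neighborhood. Then $\Delta\le\beta^{-2}$, and the networks of Sec. II-A satisfy the assumption with $\beta=\Delta^{-O(1)}$.

Call a node $w$ an *anchor* if either of the following holds:

1. Some node is at distance exactly three from $w$.
2. $\mathcal G$ is regular, all nonzero entries of $P$ equal $\Delta^{-1/2}$, and some node is at distance exactly two from $w$.

In a connected graph with $N>\Delta^2$, every node is an anchor. Each anchor supplies a local statistic, which we call a *probe*.

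**Lemma 4 (Existence of Probes).** *Under Assumption 3, each anchor $w$ has distinct nodes $v,v'$ within distance two and a symmetric matrix $T$ supported within distance four, with $\|T\|_F=1$, such that the following holds. Let $\Gamma$ be the union of the closed neighborhoods of $v$ and $v'$. On $\Gamma\times\Gamma$, the matrix $H=PTP^\top$ is nonnegative and has zero diagonal. Moreover, $H_{vv'}\ge\beta^6/2$ and $\rho_{vv'}\ge\beta^2$.*

*Proof.* In case 1, take a shortest path $w,v,v',w'$ and set $T=(e_we_{w'}^\top+e_{w'}e_w^\top)/\sqrt2$. Then $H\ge0$ and $H_{vv'}\ge\beta^2/\sqrt2$. No closed neighborhood contains both $w$ and $w'$, so $H_{uu}=\sqrt2P_{uw}P_{uw'}=0$.

In case 2, take $v=w$ and $v'$ at distance two. Let $\mathcal S$ be the union of their radius-two balls, and normalize the matrix

$$T_0=\Delta^{-1}\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^\top-I_{\mathcal S}.$$

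For $u,u'\in\Gamma$ we have $P_u^\top T_0P_{u'}=1-\rho_{uu'}$, which is nonnegative and vanishes for $u=u'$. Also $1-\rho_{vv'}\ge1/\Delta$ and $\|T_0\|_F\le|\mathcal S|\le2\Delta^2$. Thus $H_{vv'}\ge1/(2\Delta^3)\ge\beta^6/2$.

In both cases the closed neighborhoods of $v$ and $v'$ intersect, so $\rho_{vv'}\ge\beta^2$. □

Expand $f=\sum_\alpha\hat f_\alpha h_\alpha$ in orthonormal Hermite polynomials, and let $f_j$ be its degree-$j$ part. We use three standard facts [15]. For standard Gaussian vectors $z,z'$ with cross-covariance $\rho I$,

$$E[h_\alpha(z)h_{\alpha'}(z')]=\rho^{|\alpha|}\mathbf 1_{\alpha=\alpha'},\qquad \partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i},\qquad\|h_\alpha\|_4\le3^{|\alpha|/2}. \tag{3}$$

Set $G_j=E[\nabla f_j\nabla f_j^\top]$. This matrix is positive semidefinite. Its range lies in the column space of $W$, because $f_j$ depends only on $W^\top x$.

**Lemma 5 (Mean of a Probe).** *Under Assumptions 1–3, every probe satisfies*

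$$E\big[y_vy_{v'}\,(X^\top TX-\operatorname{tr}(T)I)\big]=\sum_{j\ge1}c_jG_j,\qquad c_j\ge\beta^{2j+6}. \tag{4}$$

*Proof.* Since $v\ne v'$, we have $E[y_vy_{v'}\mid X]=\sum_{u,u'\in\Gamma}Q_{vu}Q_{v'u'}f(z_u)f(z_{u'})$.

First let $f$ be a polynomial. For any polynomial $F(X)$, Gaussian integration by parts gives

$$E[F\,(x_sx_t^\top-\mathbf 1_{s=t}I)]=E[\nabla_{x_s}\nabla_{x_t}^\top F].$$

Take $F=f(z_u)f(z_{u'})$, multiply by $T_{st}$, and sum over $s,t$. The result is

$$\begin{aligned}
&H_{uu}E[f(z_{u'})\nabla^2f(z_u)]+H_{u'u'}E[f(z_u)\nabla^2f(z_{u'})]\\
&\quad+H_{uu'}E[\nabla f(z_u)\nabla f(z_{u'})^\top+\nabla f(z_{u'})\nabla f(z_u)^\top].
\end{aligned}$$

The Hessian terms vanish by Lemma 4. By (3),

$$E[f(z_u)f(z_{u'})(X^\top TX-\operatorname{tr}(T)I)]=2H_{uu'}\sum_{j\ge1}\rho_{uu'}^{\,j-1}G_j. \tag{5}$$

The left side is continuous in $f\in L^4$ by Hölder's inequality. If $\rho_{uu'}=1$, then $P_u=P_{u'}$, so $H_{uu'}=0$ and the right side is zero. Otherwise the right side is continuous in $f\in L^2$, because $\operatorname{tr}G_j=j\|f_j\|_2^2$ and $j\rho_{uu'}^{j-1}$ is bounded. Polynomials are dense in Gaussian $L^4$, so (5) holds for our teacher.

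Summing (5) gives $c_j=2\sum_{u,u'}Q_{vu}Q_{v'u'}H_{uu'}\rho_{uu'}^{j-1}$. All terms are nonnegative, and the term $(u,u')=(v,v')$ contributes at least $\beta^{2j+6}$. □

Worker $k$ can evaluate the $k$-th diagonal block of the statistic in (4). Take $n_1$ anchors at pairwise distance at least nine, so that their probes depend on disjoint sets of nodes. Define

$$\hat M_k=\frac1{n_1}\sum_{i=1}^{n_1}\operatorname{clip}_\Lambda(y_{v_i}y_{v_i'})\big((X^k)^\top T_iX^k-\operatorname{tr}(T_i)I\big), \tag{6}$$

where $\operatorname{clip}_\Lambda$ truncates to $[-\Lambda,\Lambda]$. Let $U_k$ contain orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat M_k$, and put $U=\operatorname{diag}(U_1,\dots,U_K)$.

We measure smoothness by an integer $J\ge1$ and an accuracy $\varepsilon\in(0,1]$ such that

$$\sum_{j>J}\|f_j\|_2^2\le\varepsilon. \tag{7}$$

Every teacher satisfies (7) for some $J$. For 1-Lipschitz teachers, $J=\lceil1/\varepsilon\rceil$ works, since $\sum_jj\|f_j\|_2^2=E\|\nabla f\|^2\le1$.

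**Theorem 6 (Compression without Communication).** *Suppose Assumptions 1–3 and (7) hold. With sufficiently large absolute constants, set*

$$\gamma=\frac{\beta^{2J+6}\varepsilon}{2Kr},\qquad\Lambda=C\log\frac1\gamma,\qquad n_1=\Big\lceil\frac{C\Lambda^2}{\gamma^2}\cdot\frac dK\Big\rceil.$$

*Let $f_U$ be the $L^2$ projection of $f$ onto polynomials of degree at most $J$ in $U^\top x$. Then $E\|f-f_U\|_2^2\le2\varepsilon$.*

*Proof.* Let $M$ be the average of the matrices (4) over the $n_1$ probes. Its range lies in the column space of $W$, and

$$M\succeq\beta^{2J+6}\sum_{j=1}^JG_j. \tag{8}$$

In particular, each diagonal block $M_{kk}$ is positive semidefinite of rank at most $r$.

*Estimation.* Write $m=d/K$ and fix a unit vector $e\in\mathbb R^m$. The vector $\xi=X^ke$ is standard Gaussian. Since $\|T_i\|_F=1$, the variable $\xi^\top T_i\xi-\operatorname{tr}T_i$ has variance two and sub-exponential norm at most $C$.

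Assumption 2 gives $E\exp|y_vy_{v'}|\le e$. Clipping thus changes $y_vy_{v'}$ by at most $C\exp(-\Lambda/2)$ in $L^2$. By Cauchy–Schwarz, $\|E\hat M_k-M_{kk}\|\le C\exp(-\Lambda/2)$.

The summands of $e^\top\hat M_ke$ are independent, with sub-exponential norm at most $C\Lambda$. By Bernstein's inequality [16], their average deviates from its mean by more than $C\Lambda(\sqrt{s/n_1}+s/n_1)$ with probability at most $2\exp(-s)$. A $1/4$-net of size $9^m$ controls the operator norm within a factor of two. A union bound and integration give

$$E\|\hat M_k-M_{kk}\|\le C\Lambda\sqrt{m/n_1}+C\exp(-\Lambda/2)\le\gamma. \tag{9}$$

*Combining the blocks.* The projector $U_kU_k^\top$ maximizes $\operatorname{tr}(\Pi\hat M_k)$ over rank-$r$ orthogonal projectors $\Pi$. Comparing it with one whose range contains that of $M_{kk}$ yields

$$\operatorname{tr}((I-U_kU_k^\top)M_{kk})\le2r\|\hat M_k-M_{kk}\|.$$

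Because $UU^\top$ is block diagonal, the off-diagonal blocks of $M$ do not enter $\operatorname{tr}((I-UU^\top)M)$. Hence (9) gives

$$E\operatorname{tr}((I-UU^\top)M)\le2Kr\gamma=\beta^{2J+6}\varepsilon. \tag{10}$$

*Approximation.* Extend the $q=Kr$ columns of $U$ to an orthonormal basis, and expand $f$ in those coordinates. By (3) and (8),

$$\operatorname{tr}((I-UU^\top)M)\ge\beta^{2J+6}\sum_{|\alpha|\le J}\Big(\sum_{i>q}\alpha_i\Big)\hat f_\alpha^2 .$$

Every coefficient of degree at most $J$ that is omitted from $f_U$ has weight at least one in this sum. By (10), these coefficients have expected squared mass at most $\varepsilon$. Adding the tail (7) completes the proof. □

**Remark 1.** The zero-filled update of [1] does not use this signal in expectation. For a parity teacher, negating the shards of one group negates every label, so $E[y_v\mid X^k]=0$ on every graph. At any fixed model, the expected zero-filled gradient of the squared loss is the same as for pure-noise labels. The statistic (6) succeeds because it multiplies *two* labels.

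## IV. Feature Communication Plan

It remains to learn a function of $q=Kr$ variables. It has $D=\binom{q+J}{J}$ Hermite coefficients of degree at most $J$. Define the known weights

$$\kappa_{w,j}=\sum_uQ_{wu}\rho_{wu}^{\,j}\ \ge\ Q_{ww}\ \ge\ \beta .$$

For an even integer $p$, let $[t]$ round $t$ toward zero to a multiple of $2^{-p/2}$ of magnitude less than $2^{p/2-1}$. Such a number takes $p$ bits. Vectors are rounded coordinatewise.

---

**Algorithm 1** Learning with a Single Feature Exchange

**INPUT:** Graph, $P$, $Q$, labels, shards $X^k$ and $X'^k$, query node $v$
**OUTPUT:** Prediction $\hat y$ at worker 1

1. Select $n_1+n_2$ anchors at pairwise distance at least nine, by a common greedy rule.
2. Worker $k$ computes $U_k$ from (6), using the first $n_1$ anchors, and keeps it locally.
3. For each remaining anchor $w$, worker $k$ sends its $r$ coordinates of $[U^\top z_w]$ to worker 1.
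4. In the same message, it sends its coordinates of $[U^\top z'_u]$ for each $u$ with $Q_{vu}>0$.
5. Worker 1 computes $\theta_\alpha=\frac1{n_2}\sum_w y_w\,h_\alpha([U^\top z_w])/\kappa_{w,|\alpha|}$ for $|\alpha|\le J$.
6. Worker 1 outputs $\hat y=\sum_uQ_{vu}\sum_\alpha\theta_\alpha h_\alpha([U^\top z'_u])$.

---

**Theorem 7 (Dimension-free Communication).** *Suppose Assumptions 1–3 and (7) hold. Take $n_1$ as in Theorem 6 and $n_2=\lceil C3^JD/(\beta^2\varepsilon)\rceil$. If $\mathcal G$ has at least $\beta^{-16}(n_1+n_2)$ anchors, then Algorithm 1, with a suitable precision $p$, has risk at most $12\varepsilon$ at every query node. It uses one round and at most*

$$\frac{(CKr)^{J+1}}{\beta^2\varepsilon}\,\log\frac{Kr}{\beta\varepsilon} \tag{11}$$

*bits. In particular, this holds on every connected graph with $N\ge C_1d$, where $C_1$ depends only on $K,r,\beta,J,\varepsilon$.*

*Proof.* A ball of radius eight has at most $\Delta^8\le\beta^{-16}$ nodes, so the greedy selection succeeds. The data at the last $n_2$ anchors are mutually independent and independent of $U$.

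*Rounding.* The Hermite recurrence gives $|h_j(t)|\le(1+|t|)^j$ by induction. Also $|t-[t]|\le2^{-p/2}(1+2t^2)$. For $s\in\mathbb R^q$, the mean value theorem and (3) imply

$$|h_\alpha(s)-h_\alpha([s])|\le\sum_i\alpha_i\,|s_i-[s_i]|\prod_l(1+|s_l|)^{\alpha_l}.$$

For standard Gaussian $s$, Hölder's inequality therefore gives

$$\eta:=\max_{|\alpha|\le J}\|h_\alpha(s)-h_\alpha([s])\|_4\le(CJ)^J2^{-p/2}.$$

Choose $p=O(J\log(2J)+\log(D/(\beta\varepsilon)))$ so that $D\eta^2\le c\beta^2\varepsilon$, with $c$ a small absolute constant.

*Coefficients.* Condition on $U$ and use the coordinates from the proof of Theorem 6. By (1) and (3),

$$E[y_wh_\alpha(U^\top z_w)\mid U]=\kappa_{w,|\alpha|}\hat f_\alpha .$$

Without rounding, $\theta_\alpha$ is thus unbiased. Its variance is at most $C3^J/(\beta^2n_2)$, by Cauchy–Schwarz and (3). Rounding changes it by at most $C\eta/\beta$ in $L^2$. Consequently,

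$$E\sum_\alpha(\theta_\alpha-\hat f_\alpha)^2\le\frac{CD}{\beta^2}\Big(\frac{3^J}{n_2}+\eta^2\Big)\le\varepsilon .$$

Since $\|f\|_2\le1$, we also have $E\|\theta\|^2\le4$.

*Prediction.* At each test input $z'_u$ there are three errors. Replacing $f$ by $f_U$ costs $\sqrt{2\varepsilon}$ in $L^2$, by Theorem 6. Estimating the coefficients costs $\sqrt\varepsilon$. Rounding the test input costs at most $2\sqrt D\,\eta\le\sqrt\varepsilon$. The rows of $Q$ sum to at most one, so the risk is at most $(2+\sqrt2)^2\varepsilon\le12\varepsilon$.

*Cost.* The workers send at most $(n_2+\Delta)qp$ bits. Substituting $D\le(q+1)^J$ and $\Delta\le\beta^{-2}$ gives (11). □

On regular graphs, Theorems 1 and 7 involve the same graph parameter.

**Corollary 8 (Threshold on Regular Graphs).** *Fix $K$, $\Delta$ and $0<\varepsilon\le1/(2\Delta^2)$. Under Assumption 1, let $\mathcal G$ be regular with closed neighborhoods of size $\Delta$. Let $P$ be uniform on them, and let $Q$ be the identity or the neighborhood mean. Then $N_0$ is the number of nodes outside complete components. There are $c_2,C_2>0$, depending only on $K,\Delta,\varepsilon$, such that for large $d$, achieving risk $\varepsilon$ on all parity teachers*

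- *requires at least $c_2d$ bits if $N_0\le c_2d$, however large $N$ is;*
- *is possible with $C_2$ bits and one round if $N_0\ge C_2d$.*

*Proof.* In a complete component, the rows of $P$ coincide and are orthogonal to all other rows. In any other component, regularity gives each node a node at distance two. Such a node is both overlapping and an anchor.

By (3), $E[f(z_u)f(z_{u'})]\ge0$, so $E\mu_v^2\ge Q_{vv}^2\ge\Delta^{-2}$. Theorem 1(a) with $\delta=1/(2\Delta^2)$ proves the first claim.

All parity teachers are rotations of one function, so they satisfy (7) with a common $J$ independent of $d$. Theorem 7 with $r=2$ and accuracy $\varepsilon/12$ proves the second claim. □

**Remark 2.** Compression alone does not identify the teacher. Replacing a parity teacher $f$ by $-f$ leaves the law of $(X^k,y)$ unchanged for every $k$, on every graph. Each worker can find its relevant directions, but the exchange is needed to learn how they combine.

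## V. Scope of the Results

Our results are theoretical, and we report no experiments. This section examines their main restrictions.

### A. Impact of Correlation between Shards

Edges do not compensate for unknown correlations between shards.

**Proposition 9 (Correlated Shards).** *There are absolute constants $\varepsilon_0,c>0$ such that the following holds for large $d$, any $P$ and $Q=I$. Let the feature rows be i.i.d. centered Gaussians with an unknown covariance whose eigenvalues lie in $[1/4,2]$. Any protocol with risk at most $\varepsilon_0$ for all such covariances and all noiseless halfspace teachers uses at least $cd$ bits.*

*Proof.* Use the groups from Theorem 1(a), and put $\bar a=a/\|a\|$. Let the last column of $X$ be $(X^A\bar a+\omega)/\sqrt2$, where $\omega$ and the other columns are independent standard Gaussians. The covariance has eigenvalues $1$ and $1\pm1/\sqrt2$.

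Take $f(x)=\operatorname{sign}(\langle\bar a,x^A\rangle-\sqrt2x_d)$. The labels are then $-\operatorname{sign}(P\omega)$. Public coins generate $X^A$ and $\omega$, and Bob forms his shard from $a$ without communication.

Write the test matrix as $P_vz^\top+(I-P_vP_v^\top)X''$, with $X''$ an independent copy generated in the same way. Alice uses her input $x$ as $z^A$. Bob fills the remaining coordinates of $z$ with independent standard Gaussians.

This simulation differs from the true distribution only in the law of $(\langle\bar a,x\rangle,z_d)$, whose correlation is $0$ instead of $1/\sqrt2$. These two fixed laws are mutually absolutely continuous. Hence, for a small absolute $\varepsilon_0$, any event of true probability at most $\varepsilon_0$ has simulated probability at most $1/100$.

A wrong sign costs squared error at least one. Thus $o=\operatorname{sign}\hat y$ equals $f(z)$ with simulated probability at least $0.99$, and

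$$E[o\operatorname{sign}\langle a,x\rangle]\ge\frac2\pi\arcsin\frac1{\sqrt3}-0.02>\frac13 .$$

Lemma 2 completes the proof. □

### B. Impact of Degree and Depth

For fixed $J$, the constants in Theorem 7 are polynomial in $1/\beta$, and they grow exponentially with $J$. We have not optimized them, and they are too large to predict running times on benchmark graphs. The threshold in Corollary 8 is tight in its dependence on $d$ only.

Lemma 5 relies on the labels being linear in the values $f(z_u)$, in conditional expectation. We do not know whether dimension-free communication persists when another nonlinearity follows the second propagation.

## VI. Conclusion

For two-layer GCN teachers with linear output and independent Gaussian features, the amount of indispensable feature communication depends on the graph. Without partially overlapping neighborhoods, it can grow linearly in $d$, and quadratically for one-round protocols. On sufficiently large connected graphs of bounded degree, products of nearby labels let each worker find its relevant directions alone. A single exchange of size independent of $d$ then completes the training.
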